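# Praise Can Break Universal Imitation: Lower Bounds Beyond Primitive Worlds

Claude

*Autonomous unpublished manuscript*

Ortega's universal imitator mixes over programs that continue a symbol stream and treats its own actions as interventions. When a random gate divides the action slots between teacher and agent, its cumulative divergence is finite, provided the world is *primitive*: the world's next symbol is drawn by a rule that depends on the stream alone. We measure what is lost without this proviso. We assume a gate of fixed bias, the standard weights $2^{-K}$, and hypotheses that read the stream but not the gate, as in the original definition. Let $\tau(n)$ be the tail of the prior, which vanishes more slowly than any computable monotone rate. If a computable world has private random state but ignores who acts, the expected divergence over $n$ rounds is $O(\log(1/\tau(n)))$, and one secret bit per episode attains this order. A world that notices who acts can do far more damage. A teacher who always writes 0, and praises the agent whenever it does the same, causes $\Omega(n\tau(n))$ mistakes almost surely. Adding the secret bit makes this $\Theta(n)$. A teacher who writes 1 with probability $1/8$, demonstrates four fifths of the slots, and announces who wrote each one is imitated with limiting frequency $1/4$. These results hold for every universal machine. Giving the hypotheses the gate bits as unscored input restores the finite bound in all the examples.

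Keywords: Solomonoff induction, universal imitation, causal interventions, misspecification, lower bounds.

## 1. Introduction

A teacher usually knows things that the pupil does not, and usually knows which of them is doing the work. She keeps an intention in mind while the pupil takes a turn. She says "well done" after his correct attempts and says nothing after her own demonstrations. Neither habit seems likely to obstruct learning, least of all on a task whose answer never changes.

Ortega [14] has proposed imitation as a foundation for universal artificial intelligence. His agent holds a Bayesian mixture over programs that generate a shared stream of symbols. It updates on what the world writes, does not update on what it writes itself, and acts by sampling its prediction. Suppose a gate assigns each action slot to the agent with probability $\rho$. His Theorem 3 then bounds the expected total divergence from the teacher by $\frac{\rho}{1-\rho}C_\mu$, where $C_\mu$ is the description length of the world. For deterministic targets, the agent makes finitely many mistakes.

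**Primitive worlds.** The theorem assumes that the world is itself one of the stream programs. Such a world has no private state and cannot tell who wrote a symbol. The intended scope of the framework is wider: it includes demonstrators with latent intentions and feedback on the agent's actions. We ask how much of the guarantee extends to these cases.

The simplest example already gives a negative answer. Let the teacher write 0 in every slot she is given. If she adds nothing, the agent makes finitely many mistakes. If she praises each 0 that the agent writes, its mistakes in $n$ rounds eventually outnumber $n/\log n$, $n/\log\log n$, and $n\varepsilon_n$ for every computable $\varepsilon_n$ decreasing to zero.

The table gives the expected number of mistakes on the first $n$ slots of a test whose correct answer is always 0. It assumes a gate of fixed bias, hypotheses that read only the stream, and weights $w(p)=2^{-K(p)}$ with tail $\tau(n)=\sum_{p\ge n}w(p)$.

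| | No praise | Praise |
|---|---|---|
| No private state | $O(1)$ [14] | $\Omega(n\,\tau(n))$ |
| One secret bit between tests | $\Theta(\log(1/\tau(n)))$ | $\Theta(n)$ |

**Contributions.** Under the same assumptions we prove the following.

- **The price of private state:** The guarantee extends to every computable private-state world that ignores authorship, with bound $\frac{\rho}{1-\rho}\log(1/\tau(n))+O(1)$. This order is attained, with infinitely many mistakes almost surely (Theorems 4 and 6).
- **The price of praise:** Praise on a periodic constant test forces $\Omega(n\tau(n))$ mistakes almost surely, whatever happens between tests. Together with a secret bit it forces linearly many (Theorems 8 and 9).
- **Convergence to the wrong behavior:** For an explicit family of i.i.d. teachers who announce the author of each action, the agent's action frequencies converge to a wrong limit that does not depend on the universal machine (Theorem 10).
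- **A repair:** The original argument covers all these examples once authorship is an input that hypotheses need not predict (Proposition 12).

## 2. Setup and the Universal Prior

**Rules.** The alphabet is $\Sigma=\{0,1\}$, except in Section 4.4, where any finite alphabet containing 0 and 1 is allowed. A *rule* is a function $\nu(a\mid x)\ge0$ of a symbol $a$ and a string $x\in\Sigma^*$, with $\sum_a\nu(a\mid x)\le1$. As in [14], the hypotheses are the lower-semicomputable rules. We use a standard listing $(\nu_p)_{p\ge1}$ by programs. Thus $\nu_p$ is lower-semicomputable uniformly in $p$, and every uniformly lower-semicomputable family of rules maps into the listing by a computable injection.

**The prior.** Let $w(p)=2^{-K(p)}$, where $K$ is prefix complexity for any optimal universal machine. We use only the following facts [11, Chapter 4]. The function $w$ is lower-semicomputable and sums to at most 1. For every nonnegative, summable, lower-semicomputable $u$ there is $c>0$ with $w\ge cu$.

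Logarithms are natural. The letters $c,C$ denote positive constants that may change between occurrences. They never depend on time, on the history, or on the index $p$.

**Lemma 1** (Embedding). *Let $(\xi_j)$ be a uniformly lower-semicomputable family of rules, indexed by a decidable set of finite objects. Let $u(j)\ge0$ be summable and lower-semicomputable. Then there is an injection $\iota$ with $\nu_{\iota(j)}=\xi_j$ and $w(\iota(j))\ge c\,u(j)$ for all $j$.*

*Proof.* Take a computable injection $\iota$ into the listing. The function equal to $u(j)$ at $\iota(j)$ and to zero elsewhere is summable and lower-semicomputable. □

**The tail.** Put $\tau(n)=\sum_{p\ge n}w(p)$. Up to rounding and the base of the logarithm, $\log(1/\tau(n))$ is the inverse of a busy beaver function [1]. We need three standard facts.

**Lemma 2** (Tail of the prior).

*(a) $w(n)\ge c/n^2$ and $\tau(3n)\ge c\,\tau(n)$.*

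*(b) $\sum_{k\le n}w(k)/\tau(k)\ge c\log(1/\tau(n))-C$.*

*(c) If $\varepsilon_n$ is a computable sequence of positive rationals decreasing to 0, then $\tau(n)/\varepsilon_n\to\infty$.*

*Proof.* (a) Domination gives $w(n)\ge c/n^2$ and $w(3p)\ge c\,w(p)$. Sum the latter over $p\ge n$.

(b) By (a), $\log\frac{\tau(k)}{\tau(k+1)}\le\frac{w(k)}{\tau(k+1)}\le C\frac{w(k)}{\tau(k)}$. The left side telescopes.

(c) Let $n_j$ be the least $n$ with $\varepsilon_n\le2^{-j}$. This sequence is computable, so $w(n_j)\ge c/j^2$. For $n_{j-1}\le n<n_j$ we have $\tau(n)/\varepsilon_n\ge c\,2^{j-1}/j^2$. □

**Counting events.** We also use Lévy's extension of the Borel–Cantelli lemmas [20, Theorem 12.15]. Let $N_n$ count the occurrences among $n$ adapted events, and let $S_n$ be the sum of their conditional probabilities given the past. Almost surely, either both sequences stay bounded, or $S_n\to\infty$ and $N_n/S_n\to1$.

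## 3. Interaction Systems

We use the simplest gate permitted in [14], with actions of one symbol.

**Assumption 1** (Protocol). Fix a rational $\rho\in(0,1)$ and write $q=1-\rho$ and $r=\rho/q$. Round $i$ proceeds as follows.

1. The world chooses a *target* $\dot a_i\in\Sigma$.
2. The gate draws $\gamma_i\sim\mathrm{Bernoulli}(\rho)$, independently of the target and of everything earlier.
3. If $\gamma_i=0$, the world *demonstrates* by writing $a_i=\dot a_i$. If $\gamma_i=1$, the agent writes $a_i$ using fresh randomness.
4. The world writes a *reply* $y_i\in\Sigma$.

Before round $i$, the *stream* is $x_i=a_1y_1\cdots a_{i-1}y_{i-1}$ and the *visible history* is $h_i=(x_i,\gamma_{<i})$. We omit the convention of [14] that the agent opens the stream. An opening exchange would change only constants.

### 3.1. The universal imitator

A rule is scored only on world-written symbols. Its interventional likelihood before round $i$ is
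$$L_i(\nu)=\prod_{j<i}\nu(a_j\mid x_j)^{1-\gamma_j}\,\nu(y_j\mid x_ja_j),$$
with $0^0=1$. The normalizer, the posterior, and the action rule are
$$Z_i=\sum_pw(p)L_i(\nu_p),\qquad v_i(p)=\frac{w(p)L_i(\nu_p)}{Z_i},\qquad M_i(a)=\sum_pv_i(p)\,\nu_p(a\mid x_i).$$
The uniform rule keeps $Z_i$ and $M_i$ positive. For any family as in Lemma 1, on every history,
$$Z_i\ge c\sum_ju(j)L_i(\xi_j),\qquad Z_iM_i(a)\ge c\sum_ju(j)L_i(\xi_j)\,\xi_j(a\mid x_i).\tag{1}$$

**Missing mass.** Since $M_i$ may sum to less than 1, the agent samples from a distribution $\pi_i\ge M_i$ determined by $h_i$. Our results hold for *every* such completion, including normalization and including the assignment of all missing mass to the action 0.

**Divergence.** Let $\mu_i$ be the conditional law of $\dot a_i$ given $h_i$, and put
$$D_i=\sum_a\mu_i(a)\log\frac{\mu_i(a)}{M_i(a)}.$$
The quantity bounded in [14] is $\mathbb E\sum_i\gamma_iD_i$.

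Let $L_i^*$ be the product of the true conditional probabilities of the world-written symbols before round $i$. Here a demonstration $a_j$ is conditioned on $h_j$, and a reply $y_j$ on $(h_j,\gamma_j,a_j)$. The next lemma is the argument of [14, Lemmas 1 and 2], up to the point where it uses dominance.

**Lemma 3** (Accounting). *In every world,*
$$\mathbb E\sum_{i\le n}\gamma_iD_i\le r\,\mathbb E\log\frac{L^*_{n+1}}{Z_{n+1}}.$$

*Proof.* The ratio $Z_{n+1}/Z_1$ is the product of the mixture's conditional probabilities of the world-written symbols. Hence $\log(L^*_{n+1}Z_1/Z_{n+1})$ is a sum of log-ratios. Each reply term has nonnegative conditional expectation. The action term of round $i$ has conditional expectation $qD_i$ given $h_i$. Finally, $\mathbb E[\gamma_iD_i]=\rho\,\mathbb ED_i$ and $Z_1\le1$. □

### 3.2. Private state, tests, and praise

**Definition 1** (Primitive and private-state worlds). A world is *primitive* if it draws targets and replies from a single computable probability rule applied to the stream. A *private-state world* first draws a hidden sequence $\omega$ of fair bits and then uses a probability rule $\mu_\omega$ in the same way. We require a computable function $\ell$ such that, in the first $n$ rounds, $\mu_\omega$ is uniformly computable from the first $\ell(n)$ bits of $\omega$.

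Neither kind of world consults the gate.

**Definition 2** (Tests and praise). A world has *tests of period $d$* if $\dot a_{dk}=0$ for all $k\ge1$. Round $dk$ is *test $k$*, and
$$N_n=\#\{k\le n:\ \gamma_{dk}=1,\ a_{dk}=1\}$$
counts the agent's mistakes on the first $n$ tests. The world is *praising* if its reply in a test is 1 when the agent wrote a 0, and is 0 otherwise. No condition is placed on the other rounds.

**Definition 3** (Secret-bit worlds). Episode $k$ consists of rounds $3k-2$, $3k-1$ and $3k$. The world draws a fresh fair bit $b_k$ and uses it as the target in the first two rounds, whose slots we call *secret*. The third round is a test. In the *silent secret-bit world* all replies are 0. In the *praising secret-bit world* tests are praised as in Definition 2 and the remaining replies are 0.

The silent secret-bit world is a private-state world. It is not primitive, because the first secret slot determines the second target only if it was demonstrated.

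### 3.3. Observations on the model

**What the hypotheses can read.** In [14, Section 2], a hypothesis is a rule on $\Sigma^*$. Section 3 of that paper places token boundaries in a separate gate transcript, and its conclusion stresses that hypotheses do not themselves distinguish actions from observations. We follow that definition. The token-level notation of [14] could also be read as passing the boundaries to the hypotheses. Proposition 12 treats that variant, and our lower bounds separate the two.

**Which assumption is dropped.** Our gate is an independent coin with bounded odds. Thus neither failure mode discussed in [14], selection bias or a detectable regime, is present. The examples remove the assumption that the world is primitive.

## 4. Limits of Universal Imitation

### 4.1. Why a harmless reply can do damage

Consider the praising world of period 1. A natural hypothesis writes 0 and predicts that a 0 is praised with probability $\rho$. Its likelihood factor is $q$ in a demonstrated round and $\rho$ in a round where the agent is correct.

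Now consider programs that store a table $s\in\{0,1\}^N$. In round $i$, such a program writes $s_i$ and predicts that a 0 would receive the reply $s_i$. Weight the tables as independent $\mathrm{Bernoulli}(\rho)$ bits. A demonstration eliminates the tables with $s_i=1$, which costs a factor $q$. A correct action by the agent eliminates those with $s_i=0$, which costs a factor $\rho$. Let both models predict no praise after a mistake.

For $N$ rounds the two models have exactly the same likelihood, although the second recommends the wrong action with probability $\rho$. A table's wrong action is scored only when its reply would have eliminated it anyway. Tables of length at least $n$ have total weight at least $c\,\tau(n)$, which suggests an error rate of at least that order.

This comparison is not yet a proof, since the universal mixture may find hypotheses that beat both models. In Section 4.3 we therefore split *every* hypothesis into tables. First we use tables to handle private state.

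### 4.2. The price of private state

**Theorem 4** (Upper bound). *Under Assumption 1, every private-state world satisfies*
$$\mathbb E\sum_{i\le n}\gamma_iD_i\le r\log\frac1{\tau(n)}+C.$$

*Proof.* Given $\omega$, the probability of a visible history is $L_i(\mu_\omega)$ times gate and agent factors that do not involve $\omega$. Bayes' rule therefore gives $L_i^*=\mathbb E_\omega L_i(\mu_\omega)$.

For $N\ge1$ and $s\in\{0,1\}^{\ell(N)}$, let $\xi_{N,s}$ follow the world's rule with hidden bits $s$ for $N$ rounds and then stop. Apply (1) with $u(N,s)=w(N)2^{-\ell(N)}$. Each $N\ge n$ contributes $w(N)L^*_{n+1}$, so $Z_{n+1}\ge c\,\tau(n)L^*_{n+1}$. Now use Lemma 3. □

For the converse, we show that every individual rule falls exponentially behind a secret-bit world. Let $A_k(p)$ be the product of those factors of $L_{3k}(\nu_p)$ that come from demonstrated secret slots. Let $m_k$ count the episodes up to $k$ in which at least one secret slot was demonstrated. Put
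$$R_k(p)=2^{m_k}A_k(p),\qquad \kappa=1-\tfrac1{20}\min\{q^2,\rho q\}.$$

**Lemma 5** (No rule keeps up with a secret). *In either secret-bit world, $\mathbb E R_k(p)\le1$ for every $p$. Moreover, the event*
$$F_k=\{R_k(p)\le\kappa^k\text{ for all }p<k\}$$
*has probability at least $1-k\kappa^{k/2}$.*

*Proof.* Condition on the history before an episode, with stream $x$. Write $f=\nu_p(\cdot\mid x)$ and $g_a=\nu_p(\cdot\mid xa0)$. Condition also on the action $a$ that the agent would write in the first slot. This action is independent of the secret $b$ and of the two gate bits. The episode multiplies $R$ by the following factor $Y$.

| Gate bits | Probability | $Y$ |
|---|---|---|
| $(0,0)$ | $q^2$ | $2f(b)g_b(b)$ |
| $(0,1)$ | $q\rho$ | $2f(b)$ |
| $(1,0)$ | $\rho q$ | $2g_a(b)$ |
| $(1,1)$ | $\rho^2$ | $1$ |

In each row, averaging over $b$ gives $\mathbb EY\le1$ and hence $\mathbb E\sqrt Y\le1$. This proves the first claim.

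Let $t=g_a(a)$. In the first row, Cauchy–Schwarz gives
$$\mathbb E\sqrt Y=\sum_b\sqrt{f(b)g_b(b)/2}\le\sqrt{(1+t)/2}.$$
In the third row, $\mathbb E\sqrt Y\le(\sqrt t+\sqrt{1-t})/\sqrt2$. The former bound is at most $\sqrt{9/10}$ when $t\le4/5$, and the latter is at most $\sqrt{9/10}$ when $t\ge4/5$. Since $\sqrt{9/10}<19/20$, averaging over the rows gives $\mathbb E\sqrt Y\le\kappa$.

It follows that $\mathbb E\sqrt{R_k(p)}\le\kappa^k$. Markov's inequality gives $\Pr(R_k(p)>\kappa^k)\le\kappa^{k/2}$. Take a union bound over $p<k$. □

The mixture must therefore rely on its tail. A fixed fraction of that tail consists of tables that are correct until they run out and then err.

**Theorem 6** (Matching lower bound). *Under Assumption 1, in the silent secret-bit world,*
$$c\log\frac1{\tau(n)}-C\;\le\;\mathbb EN_n\;\le\;\mathbb E\sum_{i\le3n}\gamma_iD_i\;\le\;r\log\frac1{\tau(n)}+C.$$
*Moreover, $N_n\to\infty$ almost surely.*

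*Proof.* At a test, $\pi_i(1)\le1-M_i(0)\le-\log M_i(0)=D_i$. This gives the middle inequality. The last inequality follows from Theorem 4 and Lemma 2(a).

For $s\in\{0,1\}^N$, let $\xi_s$ write $s_j$ in both secret slots of each episode $j\le N$. Let it write 1 in the slot of test $N$, and 0 everywhere else. Among the tables of length $k$, a fraction $2^{-m_k}$ has $L_{3k}(\xi_s)=1$. Thus (1), with $u(s)=w(N)2^{-N}$, gives
$$Z_{3k}M_{3k}(1)\ge c\,w(k)\,2^{-m_k}.$$
Also $L_{3k}(\nu_p)\le A_k(p)$, so $2^{m_k}Z_{3k}\le U_k:=\sum_pw(p)R_k(p)$. Consequently
$$\pi_{3k}(1)\ge c\,w(k)/U_k.$$

Fix $\delta\in(0,1/3]$. On $F_k$, the terms with $p<k$ contribute at most $\kappa^k$ to $U_k$. The remaining terms have expectation at most $\tau(k)$, so they exceed $\tau(k)/\delta$ with probability at most $\delta$. Since $\kappa^k=o(\tau(k))$, for all sufficiently large $k$,
$$\Pr\!\left(\pi_{3k}(1)\ge c\,\delta\,\frac{w(k)}{\tau(k)}\right)\ge1-2\delta.\tag{2}$$
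Now $\mathbb EN_n=\rho\sum_{k\le n}\mathbb E\pi_{3k}(1)$. Taking $\delta=1/4$ and using Lemma 2(b) proves the first inequality.

Finally, suppose that for some finite $T$ the event $B=\{\sum_k\pi_{3k}(1)\le T\}$ has probability $3\delta>0$. For large $k$, its intersection with the event in (2) has probability at least $\delta$. Then
$$T\ge\mathbb E\Big[\mathbf 1_B\sum_k\pi_{3k}(1)\Big]\ge c\,\delta^2\sum_{k\ge k_0}\frac{w(k)}{\tau(k)}=\infty,$$
a contradiction. So $\sum_k\pi_{3k}(1)=\infty$ almost surely, and Lévy's lemma gives $N_n\to\infty$. □

### 4.3. The price of praise

We now split each hypothesis into tables. The construction must lose no likelihood and must remain lower-semicomputable, even for hypotheses with missing mass.

**Lemma 7** (Splitting). *Fix $d\ge1$ and a rational $\theta\in(0,1)$. There is $c>0$ such that, in every praising world of period $d$ and at every test round $i=dk$,*
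$$M_i(1)\ge c\sum_pv_i(p)\,\big(\tau(k)+\mathbf 1\{p\ge k\}\big)\,\mathbf 1\{\nu_p(1\mid x_i0)>\theta\}.\tag{3}$$

*Proof. Construction.* For $p\ge1$ and $s\in\{0,1\}^N$, define a rule $\xi=\xi_{p,s}$ as follows. Suppose $x$ ends just before the slot of a test $j\le N$, and write $g_y=\nu_p(y\mid x0)$. Set

| | $s_j=0$ | $s_j=1$ |
|---|---|---|
| $\xi(0\mid x)$ | $1$ | $\mathbf 1\{g_0>1-\theta\}$ |
| $\xi(1\mid x)$ | $0$ | $\mathbf 1\{g_1>\theta\}$ |
| $\xi(0\mid x0)$ | $\min\{g_0,1-\theta\}/(1-\theta)$ | $(g_0-1+\theta)_+/\theta$ |
| $\xi(1\mid x0)$ | $(g_1-\theta)_+/(1-\theta)$ | $\min\{g_1,\theta\}/\theta$ |

On all other strings, let $\xi$ agree with $\nu_p$.

Since $g_0+g_1\le1$, in each column the two action entries sum to at most 1, and so do the two reply entries. The indicators use strict inequalities, and the other entries are computable nondecreasing functions of $g_0$ or $g_1$. Hence these are rules, lower-semicomputable uniformly in $(p,s)$.

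*Likelihood.* Fix a history, and let $B_\theta(s)$ be the probability of $s$ under independent $\mathrm{Bernoulli}(\theta)$ bits. Average the likelihood factor of a completed test $j$ over $s_j$. There are three cases.

- If the world demonstrated, the action and reply are both 0. The average is $\min\{g_0,1-\theta\}+(g_0-1+\theta)_+=g_0$. This is at least the factor $\nu_p(0\mid x)g_0$ of $\nu_p$.
- If the agent wrote 0, only the reply 1 is scored. The average is $(g_1-\theta)_++\min\{g_1,\theta\}=g_1$, which is the factor of $\nu_p$.
- If the agent wrote 1, the factor is unchanged.

Rounds that are not tests are also unchanged. Distinct tests involve distinct bits of $s$, so the average of the product is the product of the averages. For every $N\ge k$ we obtain
$$\sum_{s\in\{0,1\}^N}B_\theta(s)\,L_i(\xi_{p,s})\,\xi_{p,s}(1\mid x_i)\;\ge\;\theta\,L_i(\nu_p)\,\mathbf 1\{\nu_p(1\mid x_i0)>\theta\}.$$

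*Weights.* With $N=|s|$, put
$$u(p,s)=w(p)\,\big(w(N)+\mathbf 1\{N=p\}\big)\,B_\theta(s).$$
This is lower-semicomputable and sums to at most 2. Apply (1), keep the terms with $N\ge k$, and divide by $Z_i$. □

The indicator $\mathbf 1\{N=p\}$ reflects the fact that a hypothesis with a large index already contains a large number. It can use that number as its table length at constant cost.

**Theorem 8** (Praise forces almost linearly many mistakes). *Under Assumption 1, for each period $d$ there is $c>0$ such that the following hold almost surely in every praising world of that period.*

*(a) $\liminf_n N_n/(n\tau(n))\ge c$. In particular, $N_n/(n\varepsilon_n)\to\infty$ for every computable sequence $\varepsilon_n$ of positive rationals decreasing to 0.*

*(b) On the event that $\sum_{p<k}v_{dk}(p)\to0$, we have $\liminf_nN_n/n\ge c$.*

*Proof. The mixture often expects praise.* Let
$$\beta_k=\sum_pv_{dk}(p)\,\nu_p(1\mid x_{dk}0).$$
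A praised test multiplies the normalizer by $\beta_k$, and no round increases it. The uniform rule gives $Z_{dn+1}\ge c\,4^{-dn}$. Therefore
$$\sum_{k\le n:\ \text{test }k\text{ praised}}\log\frac1{\beta_k}\le dn\log4+C.$$
Choose a rational $\theta>0$ with $\log\frac1{3\theta}\ge(5d/\rho)\log4$. Call test $k$ *good* if $\beta_k\ge3\theta$, and let $G_n$ count the good tests up to $n$. At most $\rho n/5+C$ praised tests are not good.

Almost surely the agent writes $(\rho+o(1))n$ of the first $n$ tests, and each is either praised or a mistake. Hence, for all large $n$,
$$G_n+N_n\ge\rho n/2.\tag{4}$$

*Expected praise produces errors.* At a good test, the hypotheses with $\nu_p(1\mid x_{dk}0)>\theta$ have posterior mass at least $\beta_k-\theta\ge2\theta$. By (3), $\pi_{dk}(1)\ge c\,\tau(k)$. If also $\sum_{p<k}v_{dk}(p)\le\theta$, then mass at least $\theta$ of these hypotheses has $p\ge k$, and (3) gives $\pi_{dk}(1)\ge c$.

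*Counting.* Put $t_n=\tau(n)$ for (a) and $t_n=1$ for (b). In the rest of the proof, $O(1)$ denotes a random quantity bounded in $n$. The conditional probability of a mistake at test $k$ is $\rho\pi_{dk}(1)$. Lévy's lemma, the preceding paragraph, and (4) give
$$2N_n+O(1)\;\ge\;\rho\sum_{k\le n}\pi_{dk}(1)\;\ge\;c\,t_n\Big(\frac{\rho n}2-N_n\Big)-O(1).$$
Since $t_n\le1$, this yields $(2+c)N_n\ge c\rho\,nt_n/2-O(1)$. By Lemma 2(c), $nt_n\to\infty$, which proves both lower limits. The last assertion of (a) also follows from Lemma 2(c). □

Taking $d=1$ gives the example from the introduction. A secret bit, which costs very little on its own, pushes the posterior toward large indices and so activates part (b).

**Theorem 9** (Linearly many mistakes). *Under Assumption 1, in the praising secret-bit world, $\liminf_nN_n/n\ge c>0$ almost surely.*

*Proof.* Write $L_{3k}(\nu_p)=A_k(p)H_k(p)$, where $H_k(p)$ is the product of the factors that do not come from secret slots. For $s\in\{0,1\}^N$, let $\xi'_{p,s}$ agree with $\nu_p$, except that it writes $s_j$ in both secret slots of each episode $j\le N$. Apply (1) with weights $w(p)w(N)2^{-N}$ and keep $N=k$:
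$$Z_{3k}\ge c\,w(k)\,2^{-m_k}\sum_pw(p)H_k(p).$$
On the event $F_k$ of Lemma 5,
$$\sum_{p<k}w(p)L_{3k}(\nu_p)\le\kappa^k\,2^{-m_k}\sum_pw(p)H_k(p).$$
So $\sum_{p<k}v_{3k}(p)\le Ck^2\kappa^k$ on $F_k$, by Lemma 2(a). By Borel–Cantelli, almost surely $F_k$ holds for all large $k$. Apply Theorem 8(b). □

### 4.4. Speaker labels and a wrong limit

The preceding constants depend on the universal machine, because the erring tables need only tie with the rules they come from. With a stochastic teacher, the evidence can favor a wrong action distribution. The size of the limiting error is then independent of the machine.

**Theorem 10** (Convergence to the wrong distribution). *Let $\sigma$ be a rational distribution with full support on $\Sigma$. Define*
$$\lambda=1-r\sum_a\frac{\sigma_a^2}{1-\sigma_a},\qquad\mu_a=\sigma_a\Big(\lambda+\frac{r\sigma_a}{1-\sigma_a}\Big),$$
*and assume*
$$\eta:=\lambda+r\log\big(1-\max_a\sigma_a\big)>0.\tag{5}$$
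*Then $\mu$ is a probability distribution, and $\mu\ne\sigma$ unless $\sigma$ is uniform. Under Assumption 1, let the targets be drawn i.i.d. from $\mu$ and let each reply be $y_i=\gamma_i$. Then*
$$\sum_{i\le n}\mathbb E\|\pi_i-\sigma\|_2^2\le C\Big(1+\log\frac1{\tau(n)}\Big).\tag{6}$$
*The empirical distribution of the agent's actions converges to $\sigma$ almost surely. If $\sigma$ is not uniform, $\mathbb E\sum_{i\le n}\gamma_iD_i=\Omega(n)$.*

*Proof.* By (5), $\lambda>0$, so each $\mu_a$ is positive. The definition of $\lambda$ makes them sum to 1. The ratio $\mu_a/\sigma_a$ is strictly increasing in $\sigma_a$, so $\mu=\sigma$ only if $\sigma$ is uniform.

*One round of the mixture.* Put
$$\alpha_i(a)=\sum_pv_i(p)\,\nu_p(a\mid x_i)\,\nu_p(0\mid x_ia).$$
Then $0<\alpha_i(a)\le\pi_i(a)<1$. A demonstration of $a$ multiplies the normalizer by $\alpha_i(a)$. A round in which the agent writes $a$ multiplies it by
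$$\sum_pv_i(p)\,\nu_p(1\mid x_ia)\le1-\alpha_i(a).\tag{7}$$

*A competing family.* For $s\in\Sigma^N$, let $\xi_s$ write $s_i$ in slot $i\le N$ and reply $\mathbf 1\{a_i\ne s_i\}$, and let it stop after $N$ rounds. Give it weight $w(N)\prod_i\sigma_{s_i}$. Averaged over $s$, its factor is $\sigma_{a_i}$ in a demonstrated round and $1-\sigma_{a_i}$ in an agent's round. By (1), (7) and $Z_1\le1$, on every history,
$$\sum_{i\le n}\left[(1-\gamma_i)\log\frac{\sigma_{a_i}}{\alpha_i(a_i)}+\gamma_i\log\frac{1-\sigma_{a_i}}{1-\alpha_i(a_i)}\right]\le\log\frac1{\tau(n)}+C.\tag{8}$$

*The loss in each round.* Given $h_i$, the $i$th summand has expectation $q\sum_a\phi_a$, where, suppressing indices on the right,
$$\phi_a=\mu\log\frac\sigma\alpha+r\pi\Lambda+\lambda(\pi-\sigma),\qquad\Lambda=\log\frac{1-\sigma}{1-\alpha}.$$
The added terms $\lambda(\pi-\sigma)$ sum to zero over $a$. Rearranging,
$$\phi_a=\mu\log\frac\sigma\alpha+\big[r\alpha\Lambda+\lambda(\alpha-\sigma)\big]+(\pi-\alpha)(\lambda+r\Lambda).$$
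Since $\Lambda\ge\log(1-\sigma)$, the last term is at least $\eta(\pi-\alpha)$. Next, $\Lambda$ has the sign of $\alpha-\sigma$, and $\log z\ge1-1/z$. Hence
$$\alpha\Lambda\ge\sigma\Lambda\ge\frac{\sigma(\alpha-\sigma)}{1-\sigma}.$$
By the definition of $\mu$, the bracket is therefore at least $\mu(\alpha-\sigma)/\sigma$. It follows that
$$\phi_a\ge\mu\Big(\frac\alpha\sigma-1-\log\frac\alpha\sigma\Big)+\eta(\pi-\alpha)\ge\frac\mu2(\alpha-\sigma)^2+\eta(\pi-\alpha)^2\ge c\,(\pi-\sigma)^2.$$
The middle step uses $0\le\pi-\alpha\le1$ and Taylor's theorem at $\alpha=\sigma$, the second derivative being $1/\alpha^2\ge1$. Taking expectations in (8) proves (6).

*Consequences.* The right side of (6) is $O(\log n)$ by Lemma 2(a). So $\sum_i\|\pi_i-\sigma\|_2^2/i$ has finite expectation. By Kronecker's lemma, $\frac1n\sum_{i\le n}\|\pi_i-\sigma\|_2^2\to0$ almost surely. The strong law for bounded martingale differences then gives $\frac1n\sum_{i\le n}\gamma_i\mathbf 1\{a_i=a\}\to\rho\sigma_a$, which is the claim about frequencies.

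Finally, $M_i\le\pi_i$ and Pinsker's inequality give
$$D_i\ge\tfrac12\|\mu-\pi_i\|_2^2\ge\tfrac14\|\mu-\sigma\|_2^2-\tfrac12\|\pi_i-\sigma\|_2^2.$$
Together with (6), this proves the linear lower bound. □

**Corollary 11** (One eighth becomes one quarter). *Let $\Sigma=\{0,1\}$ and $\rho=1/5$. Suppose the targets are independent, each equal to 1 with probability $1/8$, and each reply is $y_i=\gamma_i$. Then the agent almost surely writes 1 in a limiting fraction $1/4$ of its slots.*

*Proof.* Take $\sigma=(3/4,1/4)$ and $r=1/4$. Then $\lambda=5/12>\frac14\log4$, and $\mu=(7/8,1/8)$. □

The relative distortion is unbounded. Take $\sigma=(1-\delta,\delta)$ with $\delta=2^{-k}$, and set $1/r=k+\sum_a\sigma_a^2/(1-\sigma_a)$. Then $\lambda=rk$, so (5) holds. As $k\to\infty$, the teacher writes 1 with probability asymptotic to $k\delta^2$, while the agent does so with frequency $\delta$. Here $\rho\sim\delta$, so almost every slot is a demonstration.

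### 4.5. Restoring the finite bound

Call a rule *annotated* if it receives, besides the stream, the gate bits of all slots already written. It thus sees $\gamma_{<i}$ when predicting $a_i$ and $\gamma_{\le i}$ when predicting $y_i$. Define the imitator as before, using a listing of the lower-semicomputable annotated rules.

**Proposition 12** (Authorship as input). *Under Assumption 1, suppose the world's conditional laws, given the stream and these gate bits, form a computable annotated rule with index $p_*$. Then the annotated imitator satisfies*
$$\mathbb E\sum_{i\ge1}\gamma_iD_i\le r\log\frac1{w(p_*)}.$$
*This covers both secret-bit worlds, the praising world of period 1, and the worlds of Theorem 10.*

*Proof.* The proof of Lemma 3 is unchanged, and now $Z_i\ge w(p_*)L_i^*$. Praise and speaker labels are computable from the annotated history. The first secret target of an episode is uniform. The second equals the first slot's symbol if that slot was demonstrated, and is uniform otherwise. □

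## 5. Discussion

**A side effect mistaken for a hidden cause.** In any mixture of stream rules, the probability that the world writes $a$ and then $y$ is at most the probability of $y$ after the agent imposes $a$. Inequality (7) is a consequence. Praise violates this constraint with $a=y=0$, since the world always follows its own 0 with silence and never follows the agent's 0 with silence. The mixture cannot represent the real dependence on authorship. Its tables stand in for it by positing a hidden common cause of action and reply, and the agent then acts on that explanation.

**Input versus evidence.** In Theorem 10, hypotheses can read every earlier gate bit, because the replies record them. The failure arises because each bit must be predicted before it can be read. Proposition 12 supplies the same bit without scoring it. Feedback that treats demonstrations and agent actions alike is also harmless in our simplest example: a constant teacher who praises *every* 0 is primitive.

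**What is not claimed.** Theorem 3 of [14] is not contradicted, since our worlds are not primitive. Our lower bounds use the standard weights, or any weights with the properties listed in Section 2. We do not claim them for arbitrary positive weights. The constants in Theorems 6, 8 and 9 depend on the machine and may be very small. In Theorem 10 the limit is machine-independent, but the time needed to approach it is not.

**Two remaining gaps.** For praise without a secret, we have not determined where the number of mistakes lies between $n\tau(n)$ and $n$. These orders differ by a factor that grows more slowly than any computable unbounded nondecreasing function. We also do not know whether the agent converges in the labeled i.i.d. world when (5) fails.

## 6. Related work

**Imitation under interventions.** The intervention posterior is due to Ortega and Braun [15]. Ortega et al. [16] describe the delusions that arise from conditioning on one's own actions, and Vuorio et al. [19] develop methods for deconfounding imitation. The closest work is [14], whose agent and accounting argument we use. Proposition 12 is essentially its theorem for a larger class. Cohen, Hutter and Nanda [6] prove online imitation bounds when the demonstrator belongs to a countable model class, with histories that record the queries. Our failures occur even though the intervention rule is applied correctly.

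**Negative results for universal prediction.** Lattimore, Hutter and Gavane [9] show that unnormalized Solomonoff induction can fail on selected bits of an incomputable sequence. Bauwens and Kuznetsov [3] give quantitative bounds for the related online classification problem. Wyeth and Hutter [21] transfer the failure to a joint mixture conditioned on adversarial actions. Leike and Hutter [10] make AIXI fail by choosing its universal machine. Li and Teng [12] and Suwandi [18] prove lower bounds for approximations of universal mixtures. Our examples use the exact mixture, any universal machine, any completion of the missing mass, and finite-state worlds.

**Misspecified Bayesian learning.** Under misspecification, posteriors tend toward the best-fitting models [4], and good fit in log-loss need not give good decisions [8]. The distribution $\sigma$ of Theorem 10 is a self-consistent best fit, in the spirit of Berk–Nash equilibrium [7]. Christiano [5] argued informally that the universal prior gives weight to programs that predict well and misbehave when it matters. Our erring programs do no strategic reasoning. They are random tables selected by the update.

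**Sources of the techniques.** Replacing a stochastic mechanism by a distribution over deterministic ones is the response-function construction of Balke and Pearl [2]. The constraint behind (7) is the natural bound on causal effects [13]. Combining finite-horizon families under a prior on the horizon is a familiar device in sequence prediction [17], and Lemma 5 is a standard Hellinger-affinity argument. Andreev [1] compares the tail of the universal prior with other busy beaver functions. To our knowledge, the splitting in Lemma 7 and the resulting imitation bounds are new.

## 7. Conclusion

For stream-only hypotheses with the standard universal prior, the finite imitation guarantee cannot be extended to worlds with private state or with feedback that depends on the author. Private state alone raises the worst-case divergence to an inverse busy beaver rate. Praise can make mistakes almost linear on a constant task, the two together make them linear, and speaker labels can move the limiting behavior itself. Excluding one's own actions from the evidence is therefore not enough in these worlds. It becomes enough when the hypotheses are also told who acted, without having to predict it.
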